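\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\lin}{\underline{\Psi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Online AUC Optimization with Logarithmic Regret\\ and No Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Area Under the ROC Curve (AUC) can be optimized online from class means and covariances alone, by means of the hinge-based second-order surrogate loss of Luo, Cheng and Zhang. Their regret bound, $18(1+\ln T)/\lambda$, relies entirely on a ridge penalty of weight $\lambda$. For the surrogate loss itself it gives only $\mathcal O(\sqrt{T\ln T})$. We show that the surrogate has enough curvature of its own, and we give a Newton-type algorithm that exploits it with $\mathcal O(p^2)$ memory in dimension $p$. On every stream its regret is at most $9(1+\ln T)/(4\lambda)$. On every bounded data set presented in random order, and hence on i.i.d.\ data, its regret is $\mathcal O((1+d)\ln T)$ with high probability, for every $\lambda\ge0$. Here $d\le\min\{p,2/\lambda\}$ is the effective dimension, and the constant depends only on the class imbalance and on a given bound on the comparator's norm. No eigenvalue, margin or noise condition is needed. The result follows from a deterministic bound for arbitrary streams, and it extends to kernels. A matching lower bound shows that the minimax rate on i.i.d.\ data is $\min\{p,1/\lambda\}\ln T$.
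\end{abstract}

\noindent\textbf{Keywords:} AUC maximization, online learning, second-order surrogate loss, effective dimension, minimax regret

\section{Introduction}

When one class is much rarer than the other, a scoring function is usually judged by how often it ranks a positive example above a negative one, that is, by its AUC. This criterion is a sum over pairs. An online learner must therefore compare each new example with all earlier examples of the other class, preferably without storing them.

\citet{Zhao2011} kept a sample of past examples in a buffer and used the pairwise hinge loss. \citet{Gao2016} observed that the pairwise square loss depends on the past only through means and covariances, and \citet{Ying2016} reduced the memory further by a saddle point formulation. \citet{Luo2025} brought the moment approach to the hinge loss. They replaced the average pairwise hinge loss by an upper bound $\psi_M$ that depends on two moments, and proved that online gradient descent on $\psi_M+\frac\lambda2\|w\|^2$ has regret at most $18(1+\ln T)/\lambda$. We know of no later improvement for this loss.

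That proof uses only that $\psi_M$ is convex and Lipschitz. The logarithm is bought with the penalty, which adds up to $\lambda B^2T/2$ to the loss of a comparator of norm at most $B$. Once this bias is counted, the best choice of $\lambda$ gives $6B\sqrt{T(1+\ln T)}$. Can the regret be logarithmic with a coefficient that stays bounded as $\lambda\to0$?

Our contributions are the following.
\begin{enumerate}
\item We give an algorithm, OAUC-N, with $\mathcal O(p^2)$ memory. Under the hypotheses of \citet{Luo2025}, its regret is at most one eighth of their bound. It also satisfies a bound in which the effective dimension takes the place of $1/\lambda$, with an extra term that measures how unevenly the stream is ordered (Theorem~\ref{thm:main}).
\item For randomly ordered or i.i.d.\ data the extra term is harmless, and the regret is logarithmic even at $\lambda=0$ (Corollary~\ref{cor:random}). For the unpenalized loss this lowers the rate from $\sqrt{T\ln T}$ to $\ln T$. The bounds also hold with kernels (Corollary~\ref{cor:kernel}).
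\item We prove that the resulting dependence on $T$, $p$ and $\lambda$ is optimal, and that the dependence on the ordering cannot be removed (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:loss} describes the curvature of the loss. Section~\ref{sec:alg} presents the algorithm and its regret, and Section~\ref{sec:kernel} treats kernels. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{The Online AUC Optimization Problem}\label{sec:problem}

In round $t=1,\dots,T$ the learner chooses $w_t\in\R^p$ and then receives $(x_t,y_t)$, with $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$. Let $E_t$ denote the average over the earlier examples with label $-y_t$. If there are none, $E_t$ is evaluation at $0$, which matches the initialization of \citet{Luo2025}. Let $\bar x_t$ and $\Sigma_t$ be the mean and covariance under $E_t$, and put $z_t=y_t(x_t-\bar x_t)$. The surrogate $\psi_M$ gives the losses
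\[
\Psi_t(w)=\frac12\Big(1-z_t^\top w+\sqrt{(1-z_t^\top w)^2+w^\top\Sigma_tw}\Big),\qquad
L_t(w)=\Psi_t(w)+\frac\lambda2\|w\|^2 .
\]
The function $\Psi_t$ dominates the average pairwise hinge loss of round $t$. Its closed form is the mean--variance bound of \citet{Scarf1958}. For $\lambda\ge0$ and $B\ge1$ we study
\[
R_T(B)=\sum_{t=1}^TL_t(w_t)-\min_{\|w\|\le B}\sum_{t=1}^TL_t(w).
\]
This equals the unconstrained regret $\mathrm{Regret}^{AUC}_T$ of \citet{Luo2025} whenever $B$ is at least the norm of an unconstrained minimizer. Since $L_t(0)=1$, the choice $B=\max\{1,\sqrt{2/\lambda}\}$ always suffices when $\lambda>0$.

\medskip\noindent\textbf{Related Works.}
Logarithmic regret is classical for strongly convex and for exp-concave losses \citep{Hazan2007}. The loss $\Psi_t$ is in general neither, since it is a hinge loss when $\Sigma_t=0$. Fast rates for AUC maximization with the square loss are known under quadratic growth, with constants that depend on the growth parameter \citep{Liu2018,Lei2021}. For general convex losses, \citet{Koolen2016} obtain logarithmic regret under a Bernstein condition. Their constant depends on the distribution, and they require one predictor to minimize the conditional expected loss in all rounds. This need not hold here, because $\Psi_t$ depends on the past. In the random-order model, \citet{Garber2020} and \citet{Sherman2021} obtain logarithmic or polylogarithmic regret for smooth losses whose average is strongly convex. The small-loss bounds of \citet{SakaueYoshida2026} and \citet{Sakaue2026} need no smoothness, but they grow as a power of the comparator's loss, which is typically linear in $T$. The effective dimension comes from kernel regression \citep{Zhang2005}, and \citet{Calandriello2017} used it in regret bounds under an exp-concavity type assumption.

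\medskip\noindent\textbf{Notations.}
We write $\|v\|_A^2=v^\top Av$ and $|a\wedge c|^2=\|a\|^2\|c\|^2-(a^\top c)^2$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. The following quantities describe a stream in which both classes occur; the algorithm uses none of them. Let $\pi^y$ be the fraction of examples with label $y$, let $E^y$ be the average over these examples, and let $\mu^y,\Sigma^y$ be their mean and covariance. Put
\[
\delta=\mu^+-\mu^-,\qquad \Sigma=\Sigma^++\Sigma^-,\qquad \rho=\frac1{\min_y\pi^y},\qquad
d=\tr\Big[\Sigma\big(\Sigma+(\lambda+\tfrac1T)I\big)^{-1}\Big].
\]
Thus $\rho$ is one plus the imbalance ratio. Since $\tr\Sigma\le2$, we have $d\le\min\{p,2/\lambda\}$.

Let $\Pi_s$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalue at most $s$. A \emph{test function} is either $x\mapsto(c+v^\top x)^2$ with $c^2+\|v\|^2\le1$, or one of the functions $x\mapsto\|\Pi_s(x-\mu^\pm)\|^2$. Test functions take values in $[0,4]$ on the unit ball. The \emph{drift} of the stream is the least $\tau\ge1$ such that
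\begin{equation}\label{eq:drift}
\tfrac12|\cI|\,\pi^yE^yf-\tau\ \le\sum_{t\in\cI:\,y_t=y}f(x_t)\ \le\ 2|\cI|\,\pi^yE^yf+\tau
\end{equation}
for all intervals of rounds $\cI$, both labels $y$ and all test functions $f$. Every stream has $\tau\le4T$.

\section{Curvature of the Second-Order Surrogate Loss}\label{sec:loss}

Let $e$ be the first basis vector of $\R^{1+p}$, and define
\[
J_tw=(-z_t^\top w,\ \Sigma_t^{1/2}w),\qquad a_t(w)=e+J_tw,\qquad Q_t(w)=\|a_t(w)\|^2 .
\]
Then $Q_t$ is the pairwise square loss, and $\Psi_t(w)=\frac12\big(e^\top a_t(w)+\|a_t(w)\|\big)$.

\begin{lemma}[Comparison with the Square Loss]\label{lem:square}
For every $v\in\R^p$,
\[
\|J_tv\|\le2\|v\|,\qquad \Psi_t(2v)\le Q_t(v),\qquad \|v\|_{\Sigma_t}^2\le4\sqrt{Q_t(v)}\,\Psi_t(v).
\]
In particular, $\Psi_t$ is $2$-Lipschitz.
\end{lemma}

A Euclidean norm is curved in every direction except the radial one. To record this curvature at the point $w_t$, let $n_t=a_t(w_t)/\|a_t(w_t)\|$, with $n_t=e$ if $a_t(w_t)=0$. Put $P_t=I-n_tn_t^\top$ and
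\begin{equation}\label{eq:defs}
\begin{gathered}
\Phi_t=\tfrac12(1+e^\top n_t),\qquad g_t=\tfrac12J_t^\top(e+n_t),\qquad K_t=J_t^\top P_tJ_t,\\
\lin_t(w)=\Phi_t+g_t^\top w,\qquad k_t(w)=\|w-w_t\|_{K_t}^2 .
\end{gathered}
\end{equation}

\begin{lemma}[Curvature of $\Psi_t$]\label{lem:curv}
We have $\lin_t(w_t)=\Psi_t(w_t)$ and $\|g_t\|^2\le4\Phi_t\le4$. For all $w,v\in\R^p$:
\begin{enumerate}
\item $\Psi_t(w)\ge\lin_t(w)+\dfrac{k_t(w)}{4(1+2\|w\|)}$;
\item $\lin_t(2v)\le2Q_t(v)-\frac12\Phi_t$;
\item $|a_t(w)\wedge J_tv|^2\le2(1+2\|w\|)^2\|v\|_{K_t}^2+8k_t(w)\|v\|^2$.
\end{enumerate}
\end{lemma}

The matrix $K_t$ may vanish while $g_t$ does not, so the usual round-by-round analysis of Newton-type methods is unavailable. Instead, the fluctuations of one class are paid for by curvature in the rounds of the other class. Part 3 lets us add up this curvature at a single point $w$, although it was measured at the moving points $w_t$. Part 2 controls the component of the gradients along $\delta$, a direction in which the curvature may be very small.

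\section{Online AUC Maximization Based on the Curvature of the Loss}\label{sec:alg}

\subsection{A Newton-Type Algorithm}

Let $r=8B$, $q=1+2r$ and $\cW=\{w:\|w\|\le r\}$. Algorithm~\ref{alg} follows the leader of the quadratic models
\[
m_t(w)=\lin_t(w)+\frac{k_t(w)}{8q}+\frac\lambda2\|w\|^2 .
\]
Following the leader of quadratic lower bounds is due to \citet{Hazan2007}. The algorithm adds a ridge proportional to its accumulated stability terms, as in AdaHedge \citep{deRooij2014} and AdaFTRL \citep{Orabona2018}.

\begin{algorithm}[h]
\caption{Newton-Type Online AUC Maximization (OAUC-N)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda\ge0$ and $B\ge1$.
\STATE Set $G_0=r$ and $\nu_0=G_0/r^2$.
\FOR{$t=1,2,\dots$}
\STATE Play $w_t=\arg\min_{w\in\cW}\ \sum_{s<t}m_s(w)+\frac12(\lambda+\nu_{t-1})\|w\|^2$.
\STATE Receive $(x_t,y_t)$ and compute $\Phi_t,g_t,K_t$ from \eqref{eq:defs}.
\STATE Set $H_t=(\lambda t+\nu_{t-1})I+\frac1{4q}\sum_{s<t}K_s$.
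\STATE Set $G_t=G_{t-1}+\frac12g_t^\top H_t^{-1}g_t$ and $\nu_t=G_t/r^2$.
\STATE Update the mean and covariance of class $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm stores the class moments and one quadratic function, which takes $\mathcal O(p^2)$ memory. Step 3 needs an eigendecomposition and a scalar root search, so it is more expensive than a gradient step.

\begin{lemma}[Basic Inequality]\label{lem:ftrl}
For every $t$ and every $w\in\cW$,
\[
\sum_{s\le t}L_s(w_s)\le\sum_{s\le t}m_s(w)+\frac{G_t\|w\|^2}{2r^2}+G_t-G_0\le\sum_{s\le t}m_s(w)+\frac32G_t .
\]
\end{lemma}

\subsection{Regret Analysis of OAUC-N}

For comparison, we first state the earlier result.

\begin{theorem}[\citealp{Luo2025}]\label{thm:old}
For $\lambda>0$, online gradient descent on $L_t$ with step size $1/(\lambda t)$ satisfies $\mathrm{Regret}_T^{AUC}\le18(1+\ln T)/\lambda$ on every stream with $\|x_t\|\le1$.
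\end{theorem}

Our main result is the following.

\begin{theorem}[Regret Bound for OAUC-N]\label{thm:main}
Let $\lambda\ge0$ and $B\ge1$. On every stream with $\|x_t\|\le1$, OAUC-N satisfies
\begin{equation}\label{eq:mainA}
R_T(B)\le\min\Big\{\frac{9(1+\ln T)}{4\lambda},\ 25B\sqrt T\Big\}.
\end{equation}
If both classes occur, it also satisfies
\begin{equation}\label{eq:mainB}
R_T(B)\le C\big(\Gamma+\sqrt{B\tau\Gamma}\big),\qquad\text{where }\ \Gamma=\rho^3B^3(d+\rho)(1+\ln T).
\end{equation}
\end{theorem}

With $B=\max\{1,\sqrt{2/\lambda}\}$, inequality \eqref{eq:mainA} gives the guarantee of Theorem~\ref{thm:old} with a smaller constant. That part uses standard arguments. The substance of the theorem is \eqref{eq:mainB}, which does not deteriorate as $\lambda\to0$. To apply it we bound the drift.

\begin{lemma}[Drift of a Random Order]\label{lem:random}
Let a fixed data set containing both classes be presented in uniformly random order, and let $\kappa\in(0,1)$. Then $\tau\le C\ln(T/\kappa)$ with probability at least $1-\kappa$.
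\end{lemma}

\begin{corollary}[Logarithmic Regret for All $\lambda\ge0$]\label{cor:random}
In the setting of Lemma~\ref{lem:random}, with probability at least $1-\kappa$,
\[
R_T(B)\le C\rho^3B^3(d+\rho)(1+\ln T)+CB\ln(1/\kappa).
\]
The same holds for i.i.d.\ examples, conditionally on both classes occurring. If an adversary who sees the whole stream then rearranges $k$ of its positions, the bound increases by at most $C\sqrt{Bk\Gamma}$.
\end{corollary}

\begin{proof}
Insert Lemma~\ref{lem:random} into \eqref{eq:mainB}, and use $\sqrt{B\tau\Gamma}\le B\tau+\Gamma$ and $B\ln T\le\Gamma$. Given its multiset of examples, an i.i.d.\ stream is in uniformly random order. Rearranging $k$ positions changes each sum in \eqref{eq:drift} by at most $4k$, and changes nothing else in that definition.
\end{proof}

For fixed $p$, $B$ and $\rho$, the unpenalized surrogate thus has regret $\mathcal O(\ln T)$, uniformly over all data sets. The class covariances may be singular or arbitrarily ill-conditioned.

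\section{Online Kernel AUC Maximization}\label{sec:kernel}

Let $\mathsf k$ be a positive semidefinite kernel with $\mathsf k(x,x)\le1$. Replace $x_t$ by $\mathsf k(\cdot,x_t)$ in all definitions, so that $w$ ranges over the reproducing kernel Hilbert space. When all support vectors are kept, \citet{Luo2025} prove the bound $(2\sqrt2+1)^2(1+\ln T)/(2\lambda)$, whose constant is about $7.3$.

\begin{corollary}\label{cor:kernel}
Theorem~\ref{thm:main} and Corollary~\ref{cor:random} hold for the kernel version of OAUC-N that keeps all support vectors.
\end{corollary}

\begin{proof}
Apart from its ridge term, $m_s$ depends only on the projection of $w$ onto the span of the first $s$ feature vectors. Hence $w_t$ lies in the span of the past feature vectors. Likewise, a best comparator lies in the span of all $T$ of them. The results apply in this finite-dimensional space, and their constants do not depend on its dimension.
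\end{proof}

For example, take a Gaussian kernel of fixed width on the unit ball of $\R^p$, with $p$ fixed. Truncating its Taylor expansion at degree $\mathcal O(\ln T)$ gives a subspace of dimension $\mathcal O(\ln^pT)$ within squared distance $1/T$ of every feature vector. Hence $d=\mathcal O(\ln^pT)$. For fixed $B$ and $\rho$, the regret in random order is then $\mathcal O(\ln^{p+1}T)$ with no penalty.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider any algorithm, possibly randomized, with predictions in $\R^p$.
\begin{enumerate}
\item Let $\lambda\ge0$ and $0<\pi\le1/4$. For every $T$ there is a distribution with $\|x\|\le1$ and $\Pr(y=-1)=\pi$ such that, on i.i.d.\ examples,
\[
\E R_T(1)\ge\frac{\ln T}{12\lambda+6\pi/p}-C_{p,\pi},
\]
where $C_{p,\pi}$ depends only on $p$ and $\pi$.
\item Let $\lambda=0$ and $p=1$. For even $T$ and every integer $1\le n\le T/2$, there is a stream with $\rho=2$ and $\tau\le Cn$ on which $\E R_T(1)\ge\sqrt{n/3}$.
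\end{enumerate}
\end{theorem}

Fix $B\ge1$ and a minority probability $\pi\le1/4$. On i.i.d.\ data the event $\rho>2/\pi$ has exponentially small probability, and \eqref{eq:mainA} bounds the regret on it. So part 1, inequality \eqref{eq:mainA} and Corollary~\ref{cor:random} show that, as $T\to\infty$, the minimax expected regret is
\[
\Theta\big(\min\{p,1/\lambda\}\ln T\big),
\]
with constants depending only on $B$ and $\pi$. The order $\ln T/\lambda$ of Theorem~\ref{thm:old} is therefore correct on such data only when $p$ is at least of order $1/\lambda$. Part 1 also shows that \eqref{eq:mainB} must depend on the imbalance. Part 2 shows that its dependence on $\sqrt\tau$ is necessary.

\section{Conclusion}\label{sec:concl}

The covariance term in the hinge-based second-order surrogate was introduced to save memory. We have shown that it also supplies curvature. On randomly ordered data this curvature gives logarithmic regret without any penalty, at the optimal rate in $T$, $p$ and $\lambda$. The same algorithm keeps the worst-case guarantee on all other streams.

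\medskip\noindent\textbf{Future work:}
We do not claim that the powers of $\rho$ and $B$ in \eqref{eq:mainB} are optimal. When $B$ is as large as $\lambda^{-1/2}$, that bound is no better than \eqref{eq:mainA}. It would also be useful to remove the input $B$, to reach $\mathcal O(p^2)$ time per round, and to treat kernels with a finite buffer. We have not evaluated the algorithm experimentally.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:square}}
First, $\|J_tv\|^2=E_t\big(v^\top(x_t-x)\big)^2\le4\|v\|^2$. Next let $a=a_t(2v)$. Since $\|a\|\le\frac12(1+\|a\|^2)$, we get $\Psi_t(2v)\le\frac14\|e+a\|^2=Q_t(v)$. Finally, with $b=1-z_t^\top v$,
\[
\|v\|_{\Sigma_t}^2=\big(\sqrt{Q_t(v)}-b\big)\big(\sqrt{Q_t(v)}+b\big)\le2\sqrt{Q_t(v)}\cdot2\Psi_t(v).
\]
This proves the lemma. \qed

\subsection*{Proof of Lemma \ref{lem:curv}}
Let $u=\frac12(e+n_t)$. Then $\|u\|^2=e^\top u=\Phi_t\le1$, $g_t=J_t^\top u$ and $\lin_t(w)=u^\top a_t(w)$. This gives the two opening claims. Since $P_ta_t(w_t)=0$, we also have $k_t(w)=\|P_ta_t(w)\|^2$. Write $a=a_t(w)$, so that $\|a\|\le1+2\|w\|$.

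\emph{Part 1.} We have $k_t(w)=(\|a\|+n_t^\top a)(\|a\|-n_t^\top a)\le2\|a\|\cdot2\big(\Psi_t(w)-\lin_t(w)\big)$.

\emph{Part 2.} We have $\lin_t(2v)=u^\top(2a_t(v)-e)\le2\sqrt{\Phi_tQ_t(v)}-\Phi_t\le2Q_t(v)-\frac12\Phi_t$.

\emph{Part 3.} Write $c=J_tv=P_tc+(n_t^\top c)n_t$. Since $|a\wedge\cdot\,|$ is a seminorm and $|a\wedge n_t|=\|P_ta\|$, we get $|a\wedge c|\le\|a\|\|P_tc\|+\|c\|\|P_ta\|$. Square this, and use $\|P_tc\|=\|v\|_{K_t}$ and $\|c\|\le2\|v\|$. \qed

\subsection*{Proof of Lemma \ref{lem:ftrl}}
Let $F_t(w)=\sum_{s\le t}m_s(w)+\frac{\nu_t}2\|w\|^2$. The point $w_t$ minimizes $F_{t-1}+\frac\lambda2\|\cdot\|^2$ on $\cW$, and this quadratic has Hessian $H_t$. Since $k_t\ge0$ and $\nu_t\ge\nu_{t-1}$, every $w\in\cW$ satisfies
\begin{align*}
F_t(w)&\ge F_{t-1}(w)+\tfrac\lambda2\|w\|^2+\lin_t(w)\\
&\ge F_{t-1}(w_t)+L_t(w_t)+g_t^\top(w-w_t)+\tfrac12\|w-w_t\|_{H_t}^2\\
&\ge\min_{\cW}F_{t-1}+L_t(w_t)-(G_t-G_{t-1}).
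\end{align*}
Minimize over $w$, sum over the rounds, and use $\min_\cW F_0=0$. \qed

\subsection*{Proof of Theorem \ref{thm:main}, Inequality \eqref{eq:mainA}}
From now on write $\ell=1+\ln T$, $G=G_T$ and $\cL=\sum_{t\le T}L_t$. Let $w_B$ minimize $\cL$ on the ball of radius $B$. By Lemma~\ref{lem:curv}(1),
\begin{equation}\label{eq:slack}
m_t(w)\le L_t(w)-\frac{k_t(w)}{8q}\qquad(w\in\cW).
\end{equation}
Lemma~\ref{lem:ftrl} therefore gives
\begin{equation}\label{eq:RG}
R_T(B)\le\frac{129}{128}(G-G_0)+\frac{\|w_B\|^2}{2r}\le\frac{129}{128}G .
\end{equation}
Suppose $\lambda>0$. Then $G_t-G_{t-1}\le2/(\lambda t)$, so $G-G_0\le2\ell/\lambda$. Also $\|w_B\|\le2/\lambda$: each $\Psi_t$ is $2$-Lipschitz, so otherwise shrinking $w_B$ would decrease $\cL$. Hence $\|w_B\|^2/(2r)\le1/(8\lambda)$, and $R_T(B)\le9\ell/(4\lambda)$.

For any $\lambda\ge0$,
\begin{equation}\label{eq:jump}
G_t-G_{t-1}\le2r^2/G_{t-1}\le2r .
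\end{equation}
Thus $G_t^2-G_{t-1}^2\le8r^2$, so $G\le3r\sqrt T=24B\sqrt T$. Now apply \eqref{eq:RG}. \qed

\subsection*{Moment Estimates}
Put $\theta=\rho\tau$ and $\Xi_t=(z_t-\delta)(z_t-\delta)^\top+\Sigma_t$. Define the whole-stream analogues
\[
Jv=(-\delta^\top v,\ \Sigma^{1/2}v),\qquad a(v)=e+Jv,\qquad Q(v)=\|a(v)\|^2 .
\]
Here $\|J\|\le2$, because $\|Jv\|^2$ is the average of $(v^\top(x-x'))^2$ over all positive--negative pairs. Let $E^y_\cI$ be the average over the examples with label $y$ in the interval $\cI$.

\begin{lemma}\label{lem:mom}
Let $f$ be a test function.
\begin{enumerate}
\item If $|\cI|\ge4\theta$, then $\cI$ contains at least $|\cI|/(4\rho)$ examples of each label $y$, and
\[
E^y_\cI f\lesssim E^yf+\theta/|\cI|,\qquad E^yf\lesssim E^y_\cI f+\theta/|\cI| .
\]
\item For every $t$, \ $E_tf\lesssim E^{-y_t}f+\theta/t$ \ and \ $E^{-y_t}f\lesssim E_tf+\theta/t$.
\item Let $W=vv^\top$, or $W=(\alpha\Sigma+\gamma I)^{-1}$ with $\alpha,\gamma>0$. For every integer $n\ge1$,
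\[
\sum_{n\le t<2n,\ t\le T}\tr(W\Xi_t)\lesssim n\tr(W\Sigma)+\theta\|W\| .
\]
\item For all $t$ and $v$,
\[
\sum_{s\le t}\|v\|_{\Xi_s}^2\lesssim t\|v\|_\Sigma^2+\theta\ell\|v\|^2,\qquad
\sum_{s\le t}Q_s(v)\lesssim tQ(v)+\theta\ell\|v\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply \eqref{eq:drift} to the test function $1$. Since $\tau\le\pi^y|\cI|/4$, the number of examples with label $y$ in $\cI$ lies between $\frac14\pi^y|\cI|$ and $\frac94\pi^y|\cI|$. Now divide \eqref{eq:drift} by this number.

(2) If $t-1\ge4\theta$, use (1) with $\cI=[1,t-1]$. Otherwise $\theta/t\ge1/5$, and the claim follows from $0\le f\le4$.

(3) Since $z_t-\delta=y_t(x_t-\mu^{y_t})-y_t(\bar x_t-\mu^{-y_t})$,
\begin{equation}\label{eq:Xi}
\tr(W\Xi_t)\le2\|x_t-\mu^{y_t}\|_W^2+2E_t\|x-\mu^{-y_t}\|_W^2 .
\end{equation}
In both cases, $x\mapsto\|x-\mu^y\|_W^2$ is a nonnegative combination of test functions with total weight at most $2\|W\|$. In the second case this holds because $W$ is a positive decreasing function of $\Sigma$, and hence a nonnegative combination of the $\Pi_s$. Apply \eqref{eq:drift} to the first term of \eqref{eq:Xi} and (2) to the second.

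(4) Sum (3), with $W=vv^\top$, over the powers of two $n\le t$. Then use
\begin{equation}\label{eq:Qs}
Q_s(v)\le2(1-\delta^\top v)^2+2\|v\|_{\Xi_s}^2
\end{equation}
for the second claim.
\end{proof}

By scaling, parts 1 and 2 apply to the square of any affine function, with the additive error multiplied by the squared norm of its coefficients.

\subsection*{Proof of Theorem \ref{thm:main}, Inequality \eqref{eq:mainB}}
We may assume $R_T(B)>0$. By \eqref{eq:RG} it is enough to bound $G$. Put
\[
\nu=\frac G{64B^2},\qquad \hat H_t=(\lambda t+\nu)I+\frac1{4q}\sum_{s<t}K_s,\qquad Z=\sum_{t\le T}g_t^\top\hat H_t^{-1}g_t .
\]
The matrices $\hat H_t$ increase with $t$. In the rounds with $G_{t-1}\ge G/2$ we have $H_t\succeq\hat H_t/2$. The other rounds form an initial segment, and by \eqref{eq:jump} they leave $G_t\le G/2+2r$. Hence
\begin{equation}\label{eq:GZ}
G\le4r+2Z .
\end{equation}
We shall prove that
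\begin{equation}\label{eq:goal}
Z\lesssim(d+\rho)A\ell,\qquad\text{where }\ A=\rho^3B^3+\rho^2B^2\frac\theta\nu=\rho^3B^3\Big(1+\frac{64B\tau}G\Big).
\end{equation}
Together with \eqref{eq:GZ}, this gives $G\lesssim\Gamma+B\tau\Gamma/G$, and so $G\lesssim\Gamma+\sqrt{B\tau\Gamma}$, as required.

The proof of \eqref{eq:goal} has six parts. Parts 1 and 2 construct a reference point and bound the variance of its scores. Part 3 bounds $\sum\Phi_t$ and settles the case of nearly separated classes. Parts 4 and 5 bound $\hat H_t$ from below, and Part 6 concludes. We use the quantities
\[
\Lambda=\lambda+\frac{\nu+\theta\ell}T,\qquad
\epsilon^2=\min_v\big\{Q(v)+\Lambda\|v\|^2\big\}=\frac1{1+\delta^\top(\Sigma+\Lambda I)^{-1}\delta},\qquad
\beta=\rho\epsilon^2+\Lambda B^2 .
\]

\medskip\noindent\textbf{Part 1: a reference point.}
Let $w$ minimize $\cL(w)+G\|w\|^2/B^2$ on the ball of radius $2B$. Using $R_T(B)>0$, Lemma~\ref{lem:ftrl} and \eqref{eq:slack},
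\[
\cL(w)+\frac{G\|w\|^2}{B^2}\le\cL(w_B)+G\le\sum_tL_t(w_t)+G\le\cL(w)-\frac1{8q}\sum_tk_t(w)+\frac52G .
\]
Therefore $\|w\|^2\le\frac52B^2$ and
\begin{equation}\label{eq:ksum}
\sum_tk_t(w)\le20qG\lesssim B^3\nu .
\end{equation}
In particular $w$ is an interior point, so by convexity it minimizes the same objective over all of $\R^p$. Compare it with $2v$, where $v$ attains $\epsilon^2$. Lemma~\ref{lem:square} and Lemma~\ref{lem:mom}(4) give
\begin{equation}\label{eq:small}
\sum_t\Psi_t(w)\le\sum_tQ_t(v)+(2\lambda T+256\nu)\|v\|^2\lesssim T\epsilon^2 .
\end{equation}
The point $w$ is fixed from now on. Write $b=1-\delta^\top w$, $\sigma=\|w\|_\Sigma$ and $\bar Q=Q(w)=b^2+\sigma^2$. Note that $\bar Q\lesssim B^2$.

\medskip\noindent\textbf{Part 2: the variance of its scores.}
We claim that
\begin{equation}\label{eq:sigma}
\sigma^2\lesssim\rho\sqrt{\bar Q}\,\epsilon^2+\Lambda B^2 .
\end{equation}
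We may assume $\sigma^2\ge C_1\Lambda B^2\ge C_1B^2\theta/T$ for a large absolute constant $C_1$. Since $\sigma^2\le8B^2$, this forces $T\ge8\theta$. Choose $y$ with $\|w\|_{\Sigma^y}^2\ge\sigma^2/2$, and consider the rounds $t>T/2$ with label $-y$. By Lemma~\ref{lem:mom}(1) there are at least $T/(8\rho)$ of them. In each of them, Lemma~\ref{lem:mom}(2) gives
\[
\frac{\sigma^2}2\le E^y\big(w^\top(x-\bar x_t)\big)^2\lesssim\|w\|_{\Sigma_t}^2+\frac{B^2\theta}T .
\]
For $C_1$ large, it follows that $\|w\|_{\Sigma_t}^2\gtrsim\sigma^2$. By \eqref{eq:Qs}, \eqref{eq:Xi} and Lemma~\ref{lem:mom}(1,2), the average of $Q_t(w)$ over these rounds is $\lesssim b^2+\sigma^2+B^2\theta/T\lesssim\bar Q$. The last inequality of Lemma~\ref{lem:square} and Jensen's inequality for $s\mapsto s^{-1/2}$ now give
\[
\sum_t\Psi_t(w)\gtrsim\frac T\rho\cdot\frac{\sigma^2}{\sqrt{\bar Q}} .
\]
Combining this with \eqref{eq:small} proves \eqref{eq:sigma}.

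\medskip\noindent\textbf{Part 3: the sum of the weights $\Phi_t$.}
This part is in the spirit of the Perceptron mistake bound \citep{Novikoff1962}. We claim that, for every $t$,
\begin{equation}\label{eq:Phi}
\sum_{s\le t}\Phi_s\lesssim\beta t+B^2(\nu+\theta\ell).
\end{equation}
Since $\Phi_s\le1$, we may assume that $\beta$ is below a small absolute constant. By \eqref{eq:sigma}, $\sigma^2\lesssim\beta(1+|b|+\sigma)$, and hence $\sigma^2\lesssim\beta(1+|b|)$. In every round,
\[
b=(1-z_s^\top w)+(z_s-\delta)^\top w\le\Psi_s(w)+\|w\|_{\Xi_s}.
\]
Average over $s\le T$, and use \eqref{eq:small} and Lemma~\ref{lem:mom}(4). This gives
\[
b\le C\epsilon^2+C\sqrt{\sigma^2+\Lambda B^2}\le C'\sqrt{\beta(1+|b|)} .
\]
For small $\beta$ this forces $b\le1/2$, so that $1-b\ge\max\{1/2,|b|\}$. The vector $v=w/(1-b)$ then satisfies
\[
\|v\|\le4B,\qquad\delta^\top v=1,\qquad Q(v)=\frac{\sigma^2}{(1-b)^2}\lesssim\beta .
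\]
In particular $2v\in\cW$. By Lemma~\ref{lem:curv}(1,2) and Lemma~\ref{lem:square},
\[
m_s(2v)\le\tfrac12\lin_s(2v)+\tfrac12\Psi_s(2v)+32\lambda B^2\le\tfrac32Q_s(v)-\tfrac14\Phi_s+32\lambda B^2 .
\]
The learner's losses are nonnegative, so Lemma~\ref{lem:ftrl} at $2v$ yields $\sum_{s\le t}\Phi_s\lesssim\sum_{s\le t}Q_s(v)+\lambda B^2t+G$. Lemma~\ref{lem:mom}(4) now gives \eqref{eq:Phi}.

By summation by parts, \eqref{eq:Phi} implies that every nonincreasing sequence $\omega_t\ge0$ satisfies
\begin{equation}\label{eq:Abel}
\sum_t\Phi_t\omega_t\lesssim\beta\sum_t\omega_t+B^2(\nu+\theta\ell)\,\omega_1 .
\end{equation}
Let $C_0\ge16$ be an absolute constant, to be fixed in Part 5. Suppose that $\epsilon^2\le C_0\Lambda B^2$. Then $\beta\lesssim\rho\Lambda B^2$. Take $\omega_t=1/(\lambda t+\nu)$, for which $\Lambda\sum_t\omega_t\le\ell+1+\theta\ell/\nu$. Since $\|g_t\|^2\le4\Phi_t$, we obtain $Z\lesssim\rho B^2\ell(1+\theta/\nu)$, which implies \eqref{eq:goal}. So we assume from now on that
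\begin{equation}\label{eq:case}
\epsilon^2>C_0\Lambda B^2,\qquad\text{and hence}\qquad\beta\le2\rho\epsilon^2 .
\end{equation}

\medskip\noindent\textbf{Part 4: adding the curvature of the two classes.}
We claim that, for every $t$ and every unit vector $v$,
\begin{equation}\label{eq:wedge}
t\,|a(w)\wedge Jv|^2\ \lesssim\ \rho\sum_{s<t}|a_s(w)\wedge J_sv|^2+B^2\theta\ \lesssim\ \rho B^3\|v\|_{\hat H_t}^2+B^2\theta .
\end{equation}
The second inequality follows from Lemma~\ref{lem:curv}(3) and \eqref{eq:ksum}. The first is trivial if $t<10\theta$, so let $t\ge10\theta$. The interval $\cI=[t/2,t)$ then contains at least $\max\{4\theta,t/3\}$ rounds.

Let $U$ be the $p\times2$ matrix with columns $w/B$ and $v$, and let $c=(1/B,0)^\top$. Define
\[
V^y=U^\top\Sigma^yU,\qquad \zeta=c-U^\top\delta,\qquad \zeta^y(x)=c-yU^\top(x-\mu^{-y}),
\]
and $M^y(x)=\zeta^y(x)\zeta^y(x)^\top+V^{-y}$. Let $M_s$ be the Gram matrix of $a_s(w)/B$ and $J_sv$. The Gram matrix of $a(w)/B$ and $Jv$ is $M=\zeta\zeta^\top+V^++V^-$. All these $2\times2$ matrices have entries bounded by an absolute constant, and
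\[
B^2\det M_s=|a_s(w)\wedge J_sv|^2,\qquad B^2\det M=|a(w)\wedge Jv|^2 .
\]
For $2\times2$ matrices, $\det(X+Y)=\det X+\det Y+\tr(\adj(X)Y)$. Moreover, the adjugate is linear and preserves positive semidefiniteness. Hence
\[
\det M^y(x)=\det V^{-y}+\zeta^y(x)^\top\adj(V^{-y})\,\zeta^y(x)
\]
is a sum of three squares of affine functions of $x$ with bounded coefficients. Under $E^y$, the vector $\zeta^y(x)$ has mean $\zeta$ and covariance $V^y$. So
\begin{align*}
E^y\det M^y&=\det V^{-y}+\zeta^\top\adj(V^{-y})\zeta+\tr\big(\adj(V^{-y})V^y\big),\\
\det M&=\sum_y\Big[\det V^y+\zeta^\top\adj(V^y)\zeta\Big]+\tr\big(\adj(V^-)V^+\big).
\end{align*}
All terms are nonnegative. Comparing the two lines and applying Lemma~\ref{lem:mom}(1), we get
\begin{equation}\label{eq:det}
\det M\le\sum_yE^y\det M^y\lesssim\frac\rho t\sum_{s\in\cI}\det M^{y_s}(x_s)+\frac\theta t .
\end{equation}
Now fix $s\in\cI$ and a unit vector $\xi\in\R^2$. The function $f(x)=\big(\xi^\top(c-y_sU^\top(x_s-x))\big)^2$ is the square of an affine function with bounded coefficients. It satisfies $E^{-y_s}f=\xi^\top M^{y_s}(x_s)\xi$ and $E_sf=\xi^\top M_s\xi$. Lemma~\ref{lem:mom}(2) therefore gives $M^{y_s}(x_s)\preceq C(M_s+\frac\theta tI)$. Since $M_s$ is bounded and $\theta\le t$, it follows that
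\[
\det M^{y_s}(x_s)\lesssim\det M_s+\theta/t .
\]
Substituting this into \eqref{eq:det} proves \eqref{eq:wedge}.

\medskip\noindent\textbf{Part 5: the curvature dominates the covariance.}
We first show that $\rho\sqrt{\bar Q}\gtrsim1$. This is clear if $\bar Q>1/4$. Otherwise $|b|\le1/2$, and we test the definition of $\epsilon^2$ at $w/(1-b)$. With \eqref{eq:sigma} and \eqref{eq:case}, this gives
\[
\epsilon^2\le4\sigma^2+16\Lambda B^2\le C_2\big(\rho\sqrt{\bar Q}+1/C_0\big)\epsilon^2 ,
\]
where the absolute constant $C_2$ does not depend on $C_0$. Fix $C_0=\max\{16,2C_2\}$. Then $\rho\sqrt{\bar Q}\gtrsim1$, and \eqref{eq:sigma} yields
\begin{equation}\label{eq:ratio}
1+\sigma^2/\epsilon^2\lesssim\rho\sqrt{\bar Q}.
\end{equation}

Let $v$ be a unit vector, and let $\alpha\in\R$ minimize $\|Jv+\alpha a(w)\|^2$. The minimum value is
\[
D=\frac{|a(w)\wedge Jv|^2}{\bar Q}=\|\alpha e+J(v+\alpha w)\|^2 .
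\]
By the definition of $\epsilon^2$ and homogeneity,
\[
\alpha^2\epsilon^2\le D+\Lambda\|v+\alpha w\|^2\le D+2\Lambda+8\Lambda B^2\alpha^2 .
\]
By \eqref{eq:case} the last term is at most $\alpha^2\epsilon^2/2$, so $\alpha^2\epsilon^2\le2D+4\Lambda$. Also $\|v+\alpha w\|_\Sigma^2\le D$. Using \eqref{eq:ratio} and $1/\rho\lesssim\sqrt{\bar Q}\lesssim B$, we conclude that
\[
\|v\|_\Sigma^2\le2D+2\alpha^2\sigma^2\lesssim\rho\sqrt{\bar Q}\,(D+\Lambda)\lesssim\rho^2|a(w)\wedge Jv|^2+\rho B\Lambda .
\]
Multiply by $t$ and apply \eqref{eq:wedge}. Since $t\Lambda\le\lambda t+\nu+\theta\ell t/T$ and $\hat H_t\succeq(\lambda t+\nu)I$, we obtain
\begin{equation}\label{eq:H}
t(\Sigma+\Lambda I)\preceq CA_t\hat H_t,\qquad\text{where }\ A_t=\rho^3B^3+\rho^2B^2\frac\theta\nu\Big(1+\frac{\ell t}T\Big).
\end{equation}
Both $\sum_{t\le T}A_t/t$ and $\sum_{j\ge0:\,2^j\le T}A_{2^j}$ are $\lesssim A\ell$.

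\medskip\noindent\textbf{Part 6: summation.}
Write $\frac12(e+n_t)=(\Phi_t,u_t)$, a vector of norm at most one. Then
\[
g_t=-\Phi_t\delta+h_t,\qquad h_t=-\Phi_t(z_t-\delta)+\Sigma_t^{1/2}u_t ,
\]
and $h_th_t^\top\preceq\Xi_t$ by the Cauchy--Schwarz inequality. Therefore
\[
Z\le2\sum_t\Phi_t\,\delta^\top\hat H_t^{-1}\delta+2\sum_t\tr(\hat H_t^{-1}\Xi_t).
\]
For the first sum, take $\omega_t=\delta^\top\hat H_t^{-1}\delta$. This sequence is nonincreasing and $\omega_1\le4/\nu$. By \eqref{eq:H} and the formula for $\epsilon^2$, also $\omega_t\lesssim A_t/(t\epsilon^2)$. By \eqref{eq:Abel} and \eqref{eq:case}, the first sum is
\[
\lesssim\rho A\ell+B^2(1+\theta\ell/\nu)\lesssim\rho A\ell .
\]
For the second sum, let $n\le T$ be a power of two, and put $W_n=\big(\frac n{A_n}(\Sigma+\Lambda I)+\nu I\big)^{-1}$. By \eqref{eq:H} and $\hat H_n\succeq\nu I$, we have $\hat H_t^{-1}\preceq\hat H_n^{-1}\preceq CW_n$ for $t\ge n$. Since $\Lambda\ge\lambda+1/T$, Lemma~\ref{lem:mom}(3) shows that the rounds $n\le t<2n$ contribute
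\[
\lesssim n\tr(W_n\Sigma)+\theta\|W_n\|\le A_nd+\theta/\nu .
\]
Summing over $n$ gives a total $\lesssim(d+1)A\ell$. This proves \eqref{eq:goal}. \qed

\subsection*{Proof of Lemma \ref{lem:random}}
We use the following case of the matrix Chernoff bound for sampling without replacement \citep[Theorem~2.2]{Tropp2011}. Let $X_1,\dots,X_n$ be drawn without replacement from a finite family of $k\times k$ positive semidefinite matrices of norm at most $b$, and suppose $n\,\E X_1=I$. Then $\frac12I\preceq\sum_iX_i\preceq2I$, except with probability at most $2k\exp(-0.15/b)$.

We may work in the span of the data, so $p\le T$. Fix $\tau_0\ge1$, a label $y$ and an interval $\cI$ of length $n$. Let $Y_t$ be either the matrix $\mathbf 1[y_t=y](1,x_t)(1,x_t)^\top$, or the scalar $\mathbf 1[y_t=y]f(x_t)$ for one of the $\mathcal O(T)$ test functions of the second kind. Then $\|Y_t\|\le4$, and the average $\bar Y$ over the stream does not depend on the order. It suffices to prove, for all these choices, that
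\[
\tfrac12n\bar Y-\tau_0I\preceq\sum_{t\in\cI}Y_t\preceq2n\bar Y+\tau_0I .
\]
This is trivial if $n\le\tau_0/4$. Otherwise put $D=n\bar Y+\tau_0I$ and $X_t=D^{-1/2}(Y_t+\frac{\tau_0}nI)D^{-1/2}$. Then $\|X_t\|\le8/\tau_0$ and $n\,\E X_t=I$. So the display holds except with probability $2(T+1)\exp(-0.15\,\tau_0/8)$. A union bound over the $\mathcal O(T^3)$ choices, with $\tau_0=C\ln(T/\kappa)$, completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Part 1.}
In this part, the constants in $\mathcal O(\cdot)$ may depend on $p$ and $\pi$, but not on $\lambda$ or $T$. We use the standard device of averaging over a Beta prior. Let $a=T^{2/3}$, and draw $\vartheta_1,\dots,\vartheta_p$ independently with $(1+\vartheta_i)/2\sim\mathrm{Beta}(a/2,a/2)$. Put $\mu=\vartheta/\sqrt p$. Then
\[
\E\|\mu\|^2=\frac1{a+1},\qquad \E\|\mu\|^4\le\frac3{a^2},\qquad\E\|\mu\|^3=\mathcal O(1/T).
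\]
Given $\mu$, the examples are i.i.d. With probability $\pi$ an example is $(0,-1)$. Otherwise it is $(x,+1)$, where $x\in\{\pm p^{-1/2}\}^p$ has independent coordinates and mean $\mu$. It suffices to bound the regret on average over the prior.

Let $N_t$, $\hat\mu_t$ and $\hat\Sigma_t$ be the number, mean and covariance of the positive examples before round $t$; the last two are zero if $N_t=0$. The expected number of rounds in which $N_t$ takes any given value is at most $1/(1-\pi)$. Put $\eta_t=\|\hat\mu_t\|+\|\hat\Sigma_t-I/p\|$. Given $\mu$, the covariance of a positive example is within $\|\mu\|^2$ of $I/p$. Moment bounds for averages of bounded independent variables therefore give $\E[\eta_t^3\mid N_t]=\mathcal O\big((1+N_t)^{-3/2}+1/T\big)$. Hence
\begin{equation}\label{eq:eta}
\sum_{t\le T}\E\eta_t^3=\mathcal O(1).
\end{equation}

In a positive round, $\Psi_t(w)=\max\{0,1-x_t^\top w\}$. In a negative round, $\Psi_t(w)=b+\chi_t(w)$, where $b=1-\hat\mu_t^\top w$ and $\chi_t(w)=\frac12\big(\sqrt{b^2+w^\top\hat\Sigma_tw}-b\big)$. The function $\chi_t$ is convex and nonnegative. For $\|w\|\le1/2$,
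\begin{equation}\label{eq:chi}
\chi_t(w)=\frac{w^\top\hat\Sigma_tw}{2\big(\sqrt{b^2+w^\top\hat\Sigma_tw}+b\big)}=\frac{\|w\|^2}{4p}+\mathcal O\big(\|w\|^2(\eta_t+\|w\|^2)\big).
\end{equation}
Put $h=\lambda+\pi/(2p)$.

\emph{The learner.} The posterior mean of $\mu$ is $\frac{N_t}{N_t+a}\hat\mu_t$. Given the past, the expected loss of any $w$ is therefore at least $1+\phi_t(w)$, where
\[
\phi_t(w)=-\gamma_t^\top w+\pi\chi_t(w)+\frac\lambda2\|w\|^2,\qquad\gamma_t=\frac{N_t+\pi a}{N_t+a}\,\hat\mu_t .
\]
We claim that this expected loss is at least $1-\|\gamma_t\|^2/(2h)-\mathcal O(\eta_t^3)$. Note that $\|\gamma_t\|\le\eta_t$, so the claim is clear if $\eta_t=0$. If $\eta_t$ exceeds a small constant depending on $p$ and $\pi$, it holds because losses are nonnegative. In the remaining case, \eqref{eq:chi} shows that $\phi_t>0$ on the sphere $\|w\|=8p\eta_t/\pi$. Since $\phi_t$ is convex and $\phi_t(0)=0$, it is also positive outside this sphere. Inside the sphere, $\phi_t(w)=-\gamma_t^\top w+\frac h2\|w\|^2+\mathcal O(\eta_t^3)$. This proves the claim.

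\emph{The comparator.} Let $w^\circ=\mu/h$ if $\|\mu\|\le h/2$, and $w^\circ=0$ otherwise. The hinge loss is linear at $w^\circ$, and $\E[\hat\mu_t\mid\mu]=(1-\pi^{t-1})\mu$. By \eqref{eq:chi},
\[
\E L_t(w^\circ)\le1-\frac{\E\|\mu\|^2}{2h}+\mathcal O\big(\pi^{t-1}+\E\|\mu\|^3+\E\eta_t^3\big).
\]
Here we used that $\|\mu\|^2/(2h)\le\|\mu\|^3/h^2$ when $\|\mu\|>h/2$.

\emph{The difference.} By \eqref{eq:eta},
\[
\E R_T(1)\ge\frac1{2h}\sum_{t\le T}\big(\E\|\mu\|^2-\E\|\gamma_t\|^2\big)-\mathcal O(1).
\]
For $N\ge1$ we have $\E[\|\hat\mu_t\|^2\mid N_t=N]=\frac{N+a}{N(a+1)}$, and so
\[
\E\|\mu\|^2-\E\big[\|\gamma_t\|^2\mid N_t=N\big]=\frac a{a+1}\Big(\frac{(1-\pi)^2}{N+a}-\frac{\pi^2}N\Big).
\]
For $N=0$, the left side is at least the right side with the term $\pi^2/N$ omitted. Jensen's inequality gives
\[
\sum_{t\le T}\E\frac1{N_t+a}\ge\sum_{t\le T}\frac1{(1-\pi)t+a}\ge\frac{\ln T}{3(1-\pi)}-\mathcal O(1),
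\]
while $\sum_{t\le T}\E\big[\mathbf 1[N_t\ge1]/N_t\big]\le(1+\ln T)/(1-\pi)$. Finally, $\frac{1-\pi}3-\frac{\pi^2}{1-\pi}\ge\frac16$ for $\pi\le1/4$, and $(\ln T)/(a+1)=\mathcal O(1)$. Hence $\E R_T(1)\ge\ln T/(12h)-\mathcal O(1)$, as claimed.

\medskip\noindent\textbf{Part 2.}
The stream begins with $T-2n$ examples at $x=0$ with alternating labels. It continues with $n$ negative examples at $x=0$. It ends with $n$ positive examples whose features are independent uniform signs. Thus $\rho=2$. For every test function $f$, both $\sum_{t\in\cI:\,y_t=y}f(x_t)$ and $|\cI|\pi^yE^yf$ differ from $\frac12|\cI|f(0)$ by at most an absolute constant times $n$. Hence $\tau\le Cn$ for all choices of the signs.

The first $T-n$ losses are identically $1$. Each of the last $n$ losses is $\max\{0,1-x_tw\}$, so the learner pays at least $1$ in expectation in each round. On these $n$ rounds the best $w\in[-1,1]$ pays $n-|X|$, where $X$ is the sum of the signs. By H\"older's inequality,
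\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\sqrt{n/3}.
\]
So some choice of the signs gives the claimed regret. \qed

\end{document}
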